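# Generic Global Identifiability of Confirmatory Factor Models with Correlated Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a confirmatory factor model with freely correlated factors, uncorrelated errors and a prescribed pattern of zero loadings. We give necessary and sufficient conditions for global identifiability at almost every parameter value. Items may load on any number of factors. The one restriction on the pattern is that no two-indicator factor is nested in a three-indicator factor, in a sense defined below. It holds automatically when every factor has at least three indicators. The conditions can be checked in polynomial time by bipartite matching, and they single out the patterns that are locally identified but have a second proper solution on an open set of parameters. The results carry over to extended bifactor models with cross-loadings and to probit item factor models.

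## 1. Introduction

A confirmatory factor model (Jöreskog, 1969) specifies which items measure which latent dimensions. The nonzero loadings, the factor correlations and the unique variances are then estimated. The model is a standard measurement tool in psychology and education, and its estimates are meaningful only when the response distribution determines the parameters.

Fang, Guo, Xu, Ying and Zhang (2021) characterized identifiability of the standard bifactor model and gave partial results for correlated group factors. They noted that checkable necessary and sufficient conditions were lacking for general loading structures. They also stressed that the Jacobian tests used in software establish only local identifiability.

Most available rules are sufficient only. These include the row deletion condition of Anderson and Rubin (1956), its counting form (Hosszejni and Frühwirth-Schnatter, 2022), the two- and three-indicator rules (Bollen, 1989) and the side-by-side rule (Reilly and O'Brien, 1996). Reilly (1995) gave an exact rule when each item loads on one factor, and Bee, Koch and Eid (2023) treated models composed of identified submodels.

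For unrestricted loadings, Shapiro (1985) proved generic local identifiability of the unique variances up to the Ledermann bound. Bekker and ten Berge (1997) proved generic global identifiability strictly below it. For sparse models with uncorrelated factors, Drton et al. (2023) bounded the dimension and Sturma et al. (2025) gave sufficient graphical criteria, leaving correlated factors to future work. Rotational uniqueness (Howe, 1955) is a separate requirement and does not imply identifiability (Bollen and Jöreskog, 1985).

This paper characterizes generic global identifiability for freely correlated factors and uncorrelated errors, under the nesting restriction N below. Besides rotational uniqueness and a count of degrees of freedom, a third condition is needed: every exactly identified set of items must contain an exactly identified set whose rank is one less. This condition is what separates global from local identifiability.

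Section 2 treats linear models and Section 3 treats dichotomous responses. Section 4 discusses Condition N and related work, and Section 5 concludes. Proofs are in the supplement.

## 2. Linear Factor Model and Extensions

### 2.1 Model with correlated factors

There are $J$ items and $K$ factors. Factor $k$ has a nonempty set of indicators $S_k\subseteq\{1,\dots,J\}$. The responses satisfy
$$Y=d+A\eta+\epsilon,\qquad \eta\sim N(0,\Phi),\qquad \epsilon\sim N(0,\Psi),$$
with $\eta$ and $\epsilon$ independent. The $k$th column $a_k$ of $A$ vanishes outside $S_k$ and is otherwise free. The matrix $\Phi$ is any positive-definite correlation matrix, and $\Psi$ is diagonal and positive definite. The mean identifies $d$, so only
$$\Sigma=A\Phi A^\top+\Psi$$
is at issue.

**Definition 1.** The model is *identifiable at* $\theta=(A,\Phi,\Psi)$ if every parameter with the same $\Sigma$ arises from $\theta$ by reversing the signs of some factors. It is *generically identifiable* if this holds for Lebesgue almost every $\theta$.

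The competing parameter ranges over the whole parameter space. The following quantities, defined for a set $T$ of items, depend only on the pattern.

- $\mu(T)$ is the largest number of factors that can be matched to distinct indicators of theirs in $T$.
- $r(T)=|T|-K+\mu(T^c)$ is the *rank* of $T$.
- $\operatorname{cl}(T)=\{j:r(T\cup\{j\})=r(T)\}$ is the *closure* of $T$. We write $F_k=\operatorname{cl}(S_k)$.
- $c_k(T)=r(T\cup S_k)-r(S_k)$, and $c(T)=\sum_k c_k(T)$.
- $\delta(T)=r(T)\{r(T)+1\}/2+c(T)-|T|$.

The number $\delta(T)$ counts the equations available for the unique variances in $T$, minus the number of those variances, when all other unique variances are known. The conditions are as follows.

- **G1.** $\mu(S_k^c)=K-1$ for all $k$.
- **G2.** $\delta(F_k)\ge0$ for all $k$.
- **G3.** If $\delta(F_k)=0$ and $r(F_k)\ge2$, then some $H\subset F_k$ has $r(H)=r(F_k)-1$ and $\delta(H)=0$.
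- **N.** There are no factors $k,l$ with $|S_k|=2$, $|S_l|=3$ and $S_k\subseteq F_l$.

G1 is the generic form of the classical condition for rotational uniqueness. It says that $r(S_k)=|S_k|-1$.

**Theorem 1.** *If G1 fails, the model is identifiable at almost no parameter. Suppose that G1 and N hold.*

*(a) If G2 and G3 hold, the model is generically identifiable.*

*(b) If G2 fails, the model is identifiable at almost no parameter.*

*(c) If G2 holds and G3 fails, almost every parameter shares its $\Sigma$ with only finitely many others. Nevertheless, the model is non-identifiable on a nonempty open set of parameters.*

*Thus, under N, Conditions G1–G3 are necessary and sufficient for generic identifiability.*

In case (c) both solutions are proper, with positive-definite factor correlations and positive unique variances.

**Remark 1.** Under G1 and G2, a set $H$ as in G3 must be a single item or one of the closures $F_l$; see Appendix A. All conditions can therefore be checked with $O(JK+K^2)$ maximum matching computations.

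**Corollary 1.** *(i) If every factor has at least four indicators, the model is generically identifiable if and only if G1 holds and $\delta(F_k)>0$ for all $k$.*

*(ii) If every factor has at least three indicators, G1 holds and $F_1,\dots,F_K$ are distinct, the model is generically identifiable.*

**Example 1.** Take $J=7$, $K=4$, $S_1=\{1,2,3\}$ and $S_2=\{2,3,4\}$. Compare two completions of the pattern.

| | $S_3=F_3$ | $S_4$ | $\delta(F_1),\dots,\delta(F_4)$ |
|---|---|---|---|
| Pattern I | $\{4,5,6\}$ | $\{1,2,5,7\}$ | $0,0,2,2$ |
| Pattern II | $\{5,6,7\}$ | $\{1,2,5,6\}$ | $0,0,2,2$ |

In both, $F_1=F_2=\{1,2,3,4\}$ has rank two and $F_4$ contains all items. Both have 26 parameters for 28 moments, and both satisfy G1, G2 and N. In Pattern I, $\delta(\{4\})=0$, so the model is generically identifiable. In Pattern II every item of $F_1$ has $\delta=1$, so a second solution exists on an open set. A Jacobian test accepts both patterns, while the Anderson–Rubin condition accepts neither.

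### 2.2 Extended bifactor model with cross-loadings

In the extended bifactor model, a general factor loads on all items and is uncorrelated with $G$ freely correlated group factors. We allow the groups $S_1,\dots,S_G$ to overlap.

**Theorem 2.** *Suppose the group factors can be matched to $G<J$ distinct indicators, and let $S_0$ be the set of unmatched items. Suppose the pattern $(S_0,\dots,S_G)$ satisfies N. Then the extended bifactor model is generically identifiable if and only if this pattern satisfies G1–G3.*

## 3. Extensions to Dichotomous Responses

In the probit model, $Y_j=1$ when $\epsilon_j\le d_j+(A\eta)_j$ and $Y_j=0$ otherwise, where $\epsilon\sim N(0,I)$. The parameter is $(A,\Phi,d)$, and identifiability is again understood up to factor signs.

**Theorem 3.** *Theorems 1 and 2 hold for the probit models under the same assumptions, with the response distribution in place of $\Sigma$.*

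## 4. Remarks

### 4.1 Nested two-indicator factors

Condition N cannot simply be deleted from Theorem 1. The pattern
$$\{1,2\},\quad\{3,4\},\quad\{5,6\},\quad\{1,3,5\}$$
satisfies G1 and G2, yet almost every parameter lies on a curve of equivalent parameters (Appendix D). It corresponds to the extended bifactor model with three two-item testlets. Patterns violating N are not classified here.

### 4.2 Connections

The pattern $S_k=\{k\}\cup\{K+1,\dots,J\}$ represents almost every exploratory $K$-factor model. Each closure contains all items, and $\delta(F_k)=\{(J-K)^2-J-K\}/2$. So G2 becomes the Ledermann bound. At equality with $K\ge3$, G3 fails. The non-uniqueness found by Wilson and Worcester (1939) for $(J,K)=(6,3)$ therefore occurs on an open set in all these boundary cases, which Sturma et al. (2025) list as open.

The sufficiency proof uses two earlier ideas. That two generic solutions have the same normal vectors is the stress argument of rigidity theory (Connelly, 2005; Gortler, Healy and Thurston, 2010). Dimension counting for competing solutions was used by Bekker and ten Berge (1997). The function $r$ is the rank function of a dual transversal matroid. Lemma 1 and the passage from $S_k$ to $F_k$ are versions of classical facts about these matroids (Mason, 1972; Bondy, 1972).

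## 5. Discussion

For freely correlated factors, and under N, generic global identifiability can be decided from the loading pattern before data are collected. When G3 fails, the criterion also names a set of items whose unique variances can be ambiguous.

The results are generic. They do not describe exceptional parameter values, such as the proportional loadings studied by Fang et al. (2021). Correlated errors and general zero restrictions on $\Phi$, including those of the standard bifactor model, are not covered.

# Supplementary Material

## A. Preliminaries

We work over $\mathbb C$, with orthogonality defined by $x^\top y$, until real solutions are needed. A point of an irreducible variety is *generic* over a field of definition if its transcendence degree equals the dimension of the variety. The default field is $\mathbb Q$. Almost every real parameter is generic.

We use additivity of transcendence degree and two other standard facts. Two generic points of a variety are conjugate under an automorphism of $\mathbb C$. A dominant map has surjective differential at a generic point.

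Assume G1 and let $A$ be generic. The rows of $A$ in $T$ have rank $\mu(T)$ (Edmonds, 1967), so $A$ has rank $K$. Let $W$ be its column space, $V=W^\perp$ and $m=J-K$. Write

- $W_T$ for the vectors of $W$ supported in $T$;
- $V|_T$ for the restriction of $V$ to the coordinates in $T$;
- $V(T)$ for the vectors of $V$ vanishing on $T$, and $V_k=V(S_k)=V(F_k)$.

Then $\dim V|_T=r(T)$, $\dim W_T=|T|-r(T)$ and $\dim V_k|_T=c_k(T)$. A set is *closed* if it equals its closure.

**Lemma 1.** *If $F$ is closed, the vectors $a_k$ with $S_k\subseteq F$ form a basis of $W_F$.*

*Proof.* Closedness means that every row of $A$ in $F^c$ belongs to a minimal dependent set $Q$ of rows in $F^c$. By Hall's theorem, $Q$ meets exactly $|Q|-1$ of the sets $S_k$. Its rows therefore span the coordinate space of those factors. Hence the rows in $F^c$ span the coordinate space of all factors meeting $F^c$. ∎

Let $F$ be closed, $r=r(F)$ and $\alpha(F)=\#\{k:F_k=F\}$. Lemma 1 gives
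$$\delta(F)=\frac{r(r-1)}2-\alpha(F)+\sum_{F_k\subsetneq F}\{c_k(F)-1\}+\sum_{F_k\not\subseteq F}c_k(F).\tag{A.1}$$
Both sums have nonnegative terms. Also $\delta(T)=\delta(\operatorname{cl}T)+|\operatorname{cl}T\setminus T|$. So G2 has three consequences:

- $\delta(T)\ge0$ for all $T$, and in particular every item has rank one;
- a set with $\delta=0$ is closed;
- a set with $\delta=0$ and more than one item is some $F_k$.

**The variety of common covariances.** Let $\mathcal V$ be the Zariski closure of the matrices $C=A\Phi A^\top$. Here $\Phi$ may be any symmetric matrix, since scales can be absorbed in $A$. The generic tangent space consists of the matrices $\dot A\Phi A^\top+A\Phi\dot A^\top+A\dot\Phi A^\top$. Hence
$$\dim\mathcal V=K(K+1)/2+\sum_k r(S_k).$$
Enlarge every $S_k$ to $F_k$. By Lemma 1, $|F_k|-r(F_k)$ columns are still supported in $F_k$, so the rank of $F_k$ does not increase. Neither does $\dim\mathcal V$. By irreducibility $\mathcal V$ is unchanged, and so are its generic null spaces and the function $r$.

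**In the generic matrix $A$ used below, $a_k$ has support $F_k$.** The same $W$ also has a basis $\tilde a_k$ with the original supports $S_k$.

**Normal vectors.** Define a symmetric form on $W$ by $\Gamma(Ax,Ay)=x^\top\Phi^{-1}y$. Then $\Gamma(Cz,w)=z^\top w$. Choose $g_k$ with $Cg_k=a_k$. A symmetric matrix $\Omega$ is normal to $\mathcal V$ at $C$ exactly when the $k$th column $u_k$ of $\Omega A\Phi$ lies in $V_k$ for each $k$. Equivalently,
$$\Omega=\Omega_0+\sum_k(u_kg_k^\top+g_ku_k^\top),\qquad\Omega_0\in\operatorname{Sym}^2V,\quad u_k\in V_k.\tag{A.2}$$
In this case $\Omega C=\sum_k u_ka_k^\top$ and $C\Omega C=0$.

A diagonal matrix $\Delta$ is thus tangent if and only if
$$v^\top\Delta\tilde v=0\quad(v,\tilde v\in V),\qquad u^\top\Delta g_k=0\quad(u\in V_k,\ 1\le k\le K).\tag{A.3}$$
Given the first group of equations, the second reads $\Gamma(\Delta u,a_k)=0$. Since $V_k\subseteq V_l$ when $F_l\subseteq F_k$, these equations then hold with any vector of $W_{F_k}$ in place of $a_k$. Either basis of $W$ may therefore be used.

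For $\Delta$ supported in $T$, (A.3) is a system of $|T|+\delta(T)$ equations in $|T|$ unknowns, indexed by $\operatorname{Sym}^2(V|_T)\oplus\bigoplus_kV_k|_T$. Let $e(T)$ be the dimension of its solution space. The linear dependencies among its equations form a space of dimension $\delta(T)+e(T)$.

From here through Appendix C, assume G1, G2 and N. Call a closure $F_k$ of rank two a *line*. Condition N says that no line contains a closure $F_l$ of rank one.

**Lemma 2.** *Let $F$ be closed of rank three. Suppose the spaces $V_k|_F$ with $F_k\subsetneq F$ span a space of dimension two. Then either these closures have a common item, or they consist of exactly two disjoint lines.*

*Proof.* If one closure has rank one, its space $V_k|_F$ is the whole span. If two distinct lines meet, their two spaces generate the span. In either case the span vanishes at some item, which then belongs to all these closures.

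Otherwise the closures are disjoint lines $L_1,\dots,L_s$ with $s\ge2$. The columns with $F_k=F$ are generic in $\mathbb C^F$. So $V|_F$ is a generic three-dimensional subspace of $\bigoplus_iV|_{L_i}\oplus\mathbb C^{F\setminus\cup_i L_i}$. Its maps to the planes $V|_{L_i}$ are generic. If $s\ge3$, their kernels span three dimensions, contrary to assumption. ∎

## B. Proof of Sufficiency

**Lemma 3.** *Let $C=A\Phi A^\top$ with $(A,\Phi)$ generic. Let $C'=C+D$ be another generic point of $\mathcal V$, where $D$ is diagonal with support $T\ne\emptyset$. Suppose $D$ has transcendence degree $e(T)$ over $\mathbb Q(A,\Phi)$. Then $\delta(T)+e(T)=0$.*

*Proof.* Write $r,c,\delta,e$ for the values at $T$, and put $n=|T|$ and $\kappa=n-r$. Let $V'=\ker C'$. The space $P=DV'=CV'$ has dimension $r$ and lies in $W_T$, so $\kappa\ge r$. Suppose $\delta+e\ge1$.

*Step 1: common normal vectors.* Project $\mathcal V$ by deleting the diagonal entries in $T$. The points $C$ and $C'$ have the same image, and both tangent spaces map onto the tangent space of the image variety. So the space $\mathcal S$ of normal vectors with zero diagonal on $T$ is the same at $C$ and $C'$.

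For $\Omega\in\mathcal S$ put $X=\Omega C$ and $X'=\Omega C'$. From $C\Omega C=C'\Omega C'=0$ we get
$$DX=-X'^\top D.\tag{B.1}$$
The columns of $X'$ lie in $V'$, so the rows of $X$ indexed by $T$ lie in $P$. These rows form the matrix $UA^\top$, where $U$ has columns $u_k|_T$.

If $U=0$, then (B.1) and $\Omega D=X'-X$ show that $\Omega$ vanishes on $T\times T$. By (A.2), so does $\Omega_0$. Thus a dependency among the equations (A.3) on $T$ is determined by its $U$, and these matrices $U$ form a space of dimension $\delta+e$. Applying the same observation to $\Omega=v\tilde v^\top+\tilde vv^\top$ gives:

$(*)$ No two nonzero vectors of $V|_T$ have disjoint supports.

Now take $\Omega$ generic in $\mathcal S$ over $\mathbb Q(A,\Phi,D)$. Since $C$ and $C'$ are conjugate, $X$ and $X'$ have the same zero entries. By (B.1), $UA^\top$ vanishes outside $T\times T$ and has symmetric support there. Its diagonal is zero because $u_k$ vanishes on $F_k$. No matrix of rank one has both properties, so $\rho=\operatorname{rank}U\ge2$.

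*Step 2: a dimension count.* Let $\tau$ denote transcendence degree over $\mathbb Q(A)$. For $p\in P$ and $w\in W_T$,
$$\Gamma(p,w)=-\sum_{j\in T}p_jw_j/D_{jj}.$$
So $\Gamma|_{W_T}$ is determined by $P$, $D$ and a symmetric form on $W_T/P$. Since $\tau(\Gamma|_{W_T},D)\ge\kappa(\kappa+1)/2+e$, we obtain
$$\tau(P)\ge r\kappa-r(r-1)/2-n+e.$$

Write $\tau(U)=c-\varepsilon$ with $\varepsilon\ge0$. The matrix $U$ determines a $\rho$-dimensional subspace of $P\subseteq W_T$. Hence
$$\tau(P)+\delta+e\le\tau(P,U)\le c-\varepsilon+(r-\rho)(\kappa-r).$$
Substituting $\delta=r(r+1)/2+c-n$ and $n=\kappa+r$ gives
$$(\rho-2)(\kappa-r)+r(r-3)+2e+\varepsilon\le0.\tag{B.2}$$
Thus $r$ is 2 or 3. Let $F=\operatorname{cl}T$.

*Step 3: $r=2$.* The rows of $UA^\top$ lie in $W_F$. By Lemma 1, $u_k|_T=0$ unless $F_k\subsetneq F$. So $F$ contains a closure $F_k$ of rank one, and N gives $\alpha(F)=0$.

Split $F$ into its $p$ closed sets of rank one. Lemma 1 counts the factors inside $F$ both as $|F|-2$ and as $|F|-p$, so $p=2$. The vectors vanishing on one or the other part contradict $(*)$.

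*Step 4: $r=3$.* By (B.2), $\varepsilon=0$, and either $\kappa=3$ or $\rho=2$. So $U$ is generic in $\bigoplus_kV_k|_T$. Let $\mathcal I=\{k:c_k(T)>0\}$. Column $j$ of $UA^\top$ is then nonzero whenever $j\in F_k$ for some $k\in\mathcal I$. Hence these $F_k$ lie in $T$, and they are exactly the closures properly contained in $F$.

For $k\in\mathcal I$, the space $P$ has no nonzero vector supported in $F_k$. Otherwise $V'|_T$ would have one, and so would $V|_T$, which has the same ranks. Together with $u_k|_T$ this would contradict $(*)$.

In particular $a_k\notin P$. So $P\ne W_T$, whence $\kappa\neq3$ and $\rho=2$. Also, $a_k$ is not in the row space of $UA^\top$, so column $k$ of $U$ lies in the span of the other columns. By genericity, all of $V_k|_T$ does. Thus the spaces $V_k|_T$ span two dimensions, and Lemma 2 applies.

A common item would give a zero row and a nonzero column of $UA^\top$, contradicting symmetry of the support. With two disjoint lines, the row space contains a nonzero vector supported in one of them, which was just excluded. ∎

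**Lemma 4.** *$e(T)=0$ for every $T$.*

*Proof.* Otherwise take a minimal $T$ with $e(T)>0$. Then $e(T)=1$. So $C$ has transcendence degree one over the field generated by its entries other than $C_{jj}$, $j\in T$. Choose a conjugate $C'$ over that field with transcendence degree one over $\mathbb Q(A,\Phi)$. By minimality, $C'-C$ has support exactly $T$. Lemma 3 gives $\delta(T)=-1$, contrary to G2. ∎

**Proof of Theorem 1(a).** Let $C$ be generic, and let $C'\in\mathcal V$ have the same off-diagonal entries. By Lemma 4 these entries have transcendence degree $\dim\mathcal V$. So $C'$ is generic and algebraic over them. In particular there are finitely many such $C'$.

Suppose $D=C'-C$ has support $F\ne\emptyset$. Lemma 3 gives $\delta(F)=0$. By G3 there is a closed $H\subset F$ with $r(H)=r(F)-1$ and $\delta(H)=0$; take $H=\emptyset$ if $r(F)=1$.

Choose $u\in V$ and $u'\in V'=\ker C'$ that vanish on $H$ but not on $F$. Their restrictions to $F$ are unique up to scale and have no zeros on $F\setminus H$. Define a nonzero diagonal $\Delta_0$, supported on $F\setminus H$, by $\Delta_0u=Du'=-Cu'$.

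We claim that $\Delta_0$ satisfies all equations of (A.3) whose index restricts to zero on $H$. In the first group these are $v^\top\Delta_0u=0$, which hold because $\Delta_0u\in W$. For the second, suppose $w\in V_k$ vanishes on $H$ but not on $F$. Then $V'_k$ contains such a vector $w'$ too. The vector $\Delta_0w$ is a multiple of $Cw'$, and $g_k^\top Cw'=a_k^\top w'=0$. This proves the claim.

The remaining equations are indexed by those of the system on $H$. That system is square because $\delta(H)=0$, and nonsingular by Lemma 4. We can therefore add to $\Delta_0$ a diagonal matrix on $H$ so that all of (A.3) holds. This contradicts Lemma 4, so $C'=C$.

Finally, $C$ determines $W$, and G1 says that each $W_{S_k}$ has dimension one. So $C$ determines the loading columns of the original pattern up to scale. The unit diagonal of $\Phi$ fixes the scales up to sign. ∎

The first and last paragraphs of this proof do not use G3. They prove the finiteness assertion of Theorem 1(c).

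## C. Proof of Necessity of G3

Let $F$ be a closure at which G3 fails. Write $r,c,\alpha$ for the values at $F$, and put $n=|F|$ and $\mathcal I=\{k:c_k(F)>0\}$. Then $n=r(r+1)/2+c$, and (A.1) gives
$$\alpha=\frac{r(r-1)}2+\sum_{F_k\subsetneq F}\{c_k(F)-1\}+\sum_{F_k\not\subseteq F}c_k(F).\tag{C.1}$$
If $r=2$, N leaves no $F_k\subsetneq F$, so $\alpha=c+1$. Here $c\ge1$, since otherwise every item of $F$ has $\delta=0$. Thus $\alpha\ge r$ in all cases.

We first solve a limiting problem in which two solutions share the columns with $F_k\ne F$. We then perturb it to an exact pair of solutions and show that the pair persists on an open set.

### C.1 The limiting problem

Let $W_0=\operatorname{span}\{a_k:F_k\ne F\}$ and $E=W_0^\perp|_F$. By Lemma 1, $E$ is the orthogonal complement in $\mathbb C^F$ of the $a_k$ with $F_k\subsetneq F$. Its dimension is $r+\alpha$.

The $m$-dimensional spaces $V'$ with $V(F)\subseteq V'\subseteq W_0^\perp$ correspond, by restriction, to the $r$-dimensional subspaces of $E$. A generic one arises from a generic change of the $\alpha$ columns with $F_k=F$. It therefore has the same ranks as $V$.

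With $W_0$ fixed, real and generic, consider triples $(D,V,V')$. Here $V,V'$ are two such spaces, $D$ is diagonal, supported on $F$ and nondegenerate on $E$, and $V\perp DV'$. These triples form a smooth irreducible variety, symmetric in $V$ and $V'$. Since $\alpha\ge r$, both spaces are generic at a generic triple.

Choose a real generic triple such that
$$D\text{ is positive definite on }V|_F\text{ and negative definite on }V'|_F.\tag{C.2}$$
This open condition can be met. Take $r+\alpha$ items that give coordinates on $E$. Give $D$ the value $1$ on $r$ of them, $-1$ on the others and small values on the rest of $F$. Then $D$ has signature $(r,\alpha)$ on $E$.

Now fix $V$ and a real generic $A$ belonging to it. The pairs $x=(D,V')$ form a manifold $\mathcal M$ of dimension $n+r(\alpha-r)$. For a symmetric $J\times J$ matrix $M$, consider the $c$ equations
$$u^\top DMa_k=0\qquad(k\in\mathcal I,\ u\in V'_k).\tag{C.3}$$

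**Lemma 5.** *At the chosen $x$, let $M$ be a generic solution of the linear system (C.3). Then the derivative of (C.3) along $\mathcal M$ has rank $c$.*

*Proof. Step 1: a dimension count.* Over $\mathcal M$ near $x$, form the rank-$c$ bundle of tuples $U=(u_k)_{k\in\mathcal I}$ with $u_k\in V'_k|_F$. On its total space define
$$\nu(D,V',U)=\sum_k(Du_ka_k^\top+a_ku_k^\top D).$$
A tuple $U$ annihilates the derivative of (C.3) exactly when $M$ is orthogonal to the image of $d\nu$ at $(x,U)$.

Suppose such tuples form a space of dimension $f\ge1$, and take a generic one. Let $\rho$ be its rank, and let $Z\subset F$ be the closed set on which all $u_k$ vanish. Put $q=r-r(Z)\ge\rho$.

Over $\mathbb Q(A,x)$, the transcendence degree of $U$ is $c-c(Z)-\varepsilon$ for some $\varepsilon\ge0$. That of $(M,U)$ is at least $J(J+1)/2-c+f$. Therefore $\operatorname{rank}d\nu\le2c-c(Z)-\varepsilon-f$, that is,
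$$\dim\ker d\nu\ge n+r(\alpha-r)-c+c(Z)+\varepsilon+f.\tag{C.4}$$

We now bound this kernel from above. Put $\dot p_k=\dot Du_k+D\dot u_k$. Since the $a_k$ are independent, a tangent vector is in the kernel exactly when $\dot p_k=\sum_{l\in\mathcal I}Y_{kl}a_l$ for a skew-symmetric $Y$.

If $\sum_k\lambda_ku_k=0$, then $\sum_k\lambda_k\dot u_k\in V'|_F$. Hence $\sum_k\lambda_k\dot p_k$ lies in $DV'\cap W_0$, which is zero because $D$ is nondegenerate on $E$. So $Y_{kl}=\omega(u_k,u_l)$ for a skew form $\omega$ on the span of the $u_k$. The forms that occur make up a space of dimension $\sigma\le\rho(\rho-1)/2$.

Next suppose $Y=0$. Then $\dot u_k=-\Theta u_k$, where $\Theta=D^{-1}\dot D$ on $F$. Choose $u$ in the span of the $u_k$ with no zeros outside $Z$. The vector $\Theta u$ lies in $E$, vanishes on $Z$, and determines $\dot D$ outside $Z$. So the vectors $\Theta u$ that occur form a space of dimension $\alpha+q-\beta$ with $\beta\ge0$.

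The entries of $\dot D$ on $Z$ add at most $|Z|$ dimensions. If also $\dot D=0$, the variation of $V'$ fixes the $u_k$ and stays $D$-orthogonal to $V$. This adds at most $(r-\rho)(\alpha-r)$ dimensions. Thus
$$\dim\ker d\nu\le\sigma+\alpha+q-\beta+|Z|+(r-\rho)(\alpha-r).$$
Combining this with (C.4) and the definition of $\delta(Z)$ gives
$$(q-1)r-\frac{q(q+1)}2+\delta(Z)+(\rho-1)(\alpha-r)+\varepsilon+f+\beta\le\sigma\le\frac{\rho(\rho-1)}2.\tag{C.5}$$

If $q=1$, then $\rho=1$ and (C.5) forces $\delta(Z)=0$. This is excluded because G3 fails at $F$. So $q\ge2$. If $r\ge4$, then $(q-1)r\ge q(q+1)/2$ and $\alpha-r\ge r(r-3)/2\ge\rho/2$, contradicting (C.5). Ranks two and three remain.

*Step 2: $r=2$.* Here $Z=\emptyset$. No $F_k$ with $k\in\mathcal I$ lies in $F$, so these $a_k$ are independent modulo $\mathbb C^F$. Since $\dot p_k$ is supported in $F$, we get $\sigma=0$. Now (C.5) gives $\varepsilon=0$, and either $\rho=1$ or $\alpha=2$. In the latter case $c=1$, so again $\rho=1$.

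Thus a generic tuple has rank one. Either $|\mathcal I|=1$, or all $V'_k|_F$ are the same one-dimensional space. In both cases $DV'_k$ does not depend on $k$ and has codimension $|\mathcal I|$ in $W_F$.

Write $u_k=\lambda_ku$. For any $w\in W_F$ there is a tangent vector with $\dot Du=w$ and all $\dot u_k=0$. Indeed $w\perp V$, and a second basis vector of $V'|_F$ can be varied to preserve $V\perp DV'$. Hence $\sum_k\lambda_kMa_k\perp W_F$.

But the vectors $(Ma_k)|_F$ are jointly generic, subject only to orthogonality to $DV'_k$. They therefore define independent linear forms on $W_F$, a contradiction.

*Step 3: $r=\rho=3$.* Now (C.5) reads
$$2(\alpha-3)+\varepsilon+f+\beta\le\sigma\le3.$$
The matrices $\Theta$ above map $V'|_F$ into $E$. For a line $L\subset F$ we have $E|_L=V'|_L$, so $\Theta$ preserves this plane. By N, the items of $L$ give at least three pairwise nonproportional linear forms on it, all of them eigenvectors. Hence $\Theta$ is constant on $L$.

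Suppose $\alpha=4$. Then $\sigma=3$ and $\varepsilon=\beta=0$. Every skew form occurs and each $\dot p_k$ is supported in $F$, so $u_l=0$ whenever $F_l\not\subseteq F$. By genericity, $\mathcal I$ has no such $l$. By (C.1), exactly one factor inside $F$ has rank one. Since $\rho=3$, there is also a line, and it forces $\beta\ge1$. This is a contradiction.

So $\alpha=3$. By (C.1), all $F_k$ with $k\in\mathcal I$ are lines in $F$, and there are at least three distinct ones. If they are pairwise disjoint, $E$ splits over them and each imposes an independent condition on $\Theta u$. Then $\beta\ge3$, which is impossible.

Otherwise two lines $F_k\ne F_l$ share an item $j$. Then $\Theta$ is constant on their union, which has rank three. So $\beta\ge2$, whence $\sigma=3$ and $\varepsilon=0$. Both $\dot p_k$ and $\dot p_l$ vanish at $j$. With $z=\sum_{i\in\mathcal I}a_{ji}u_i$, this says that $\omega(u_k,z)=\omega(u_l,z)=0$ for every skew form $\omega$. As $u_k$ and $u_l$ are independent, $z=0$. This contradicts genericity of $U$.

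*Step 4: $r=3$ and $\rho\le2$.* Here (C.5) forces $\rho=2$, $\alpha=3$ and $\varepsilon=\delta(Z)=0$. Again all $F_k$ with $k\in\mathcal I$ are lines in $F$, so $|\mathcal I|=c$. The set $Z$ has at most one item, so $c(Z)=0$. Thus each $u_k$ spans $V'_k|_F$. By Lemma 2, either the distinct lines $L_i$ have a common item $j$, or they are two disjoint lines. We construct a solution $M$ at which the derivative has rank $c$, which suffices.

Let $L_i^\circ$ be $L_i$ with the common item removed, if there is one. These sets are disjoint. Restriction to $L_i^\circ$ is injective on $W_{L_i}$, because $r(\{j\})=1$. Since $D$ is generic, the form $\langle w,\tilde w\rangle_i=\sum_{t\in L_i^\circ}w_t\tilde w_t/D_{tt}$ is nondegenerate on $W_{L_i}$.

Take numbers $\xi_{kl}$ for $k,l$ on different lines, and put $\xi_{kl}=0$ otherwise. Choose $w_k\in\bigoplus_{L_i\ne F_k}W_{L_i}$ with $\langle w_k,a_l\rangle_i=\xi_{kl}$ whenever $F_l=L_i\ne F_k$. Let $\gamma_k\in\mathbb C^F$ equal $D^{-1}w_k$ outside $F_k$, and give it any value $y_k$ at $j$. Choose its other entries so that $a_l^\top\gamma_k=0$ when $F_l=F_k$.

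For factors on different lines, $a_l^\top\gamma_k=\xi_{kl}+y_ka_{jl}$, where the last term is absent for disjoint lines. If this array is symmetric, some symmetric $M$ has $Ma_k=\gamma_k$ for all $k\in\mathcal I$.

Both $u_k$ and $\dot u_k$ lie in $E$ and vanish on $F_k$, so they are orthogonal to $D\gamma_k$. Hence $M$ solves (C.3), and the $k$th equation has derivative $u_k^\top\dot D\gamma_k$. Since $\dot D$ is arbitrary, we need the entrywise products $u_k\circ w_k$ to be independent.

On each $L_i^\circ$ the $u_k$ are multiples of one vector without zeros. Write $b_{kl}$ for the multiple on the line $F_l$, so that $b_{kl}\ne0$ exactly when $F_k\ne F_l$. The products are independent if the matrix $(b_{kl}\xi_{kl})$ is nonsingular.

If $K_i$ factors have closure $L_i$, then $\delta(L_i)=c-2K_i+1\ge1$. So $K_i\le h=\lfloor c/2\rfloor$. List the factors line by line. Group positions $t$ and $t+h$ for $t\le h$, and add position $c$ to the first group if $c$ is odd. Factors in one group lie on different lines.

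If $c$ is even, take $y=0$, $\xi_{kl}=1$ within pairs and $\xi_{kl}=0$ otherwise. The matrix is nonsingular.

If $c$ is odd, there are at least three lines, so $j$ exists. Call the triple $1,2,3$. Treat the pairs as before, and set $\xi_{12}=\xi_{21}=\xi_{23}=\xi_{32}=1$. Then take $y_1=1$ and the other $y_k=0$, and subtract $a_{jl}$ from $\xi_{1l}$ whenever $F_l\ne F_1$. The symmetry requirement holds and the matrix is block triangular. The block of the triple has determinant $-a_{j3}b_{13}b_{32}b_{21}\ne0$. ∎

### C.2 An exact pair of proper solutions

Let $S_k^-$ be $S_k$ with one item removed. Suppose an $m$-dimensional space $V'\supseteq V(F)$ is close to a generic null space. Its vectors vanishing on $S_k^-$ form a space of dimension $m-r(S_k)$. The space $V'^\perp$ has a basis with supports $S_k$ if and only if
$$\text{for each }k,\text{ every }u\in V'\text{ vanishing on }S_k^-\text{ vanishes on }S_k.\tag{C.6}$$
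Indeed, (C.6) gives one vector on each $S_k$, and these are independent by continuity. The subspace $V(F\cup S_k)$ already satisfies the requirement and has codimension $c_k(F)$. So (C.6) amounts to $c$ equations.

Take a real $M$ as in Lemma 5. For small real $s$, deform $\mathcal M$ by replacing $V'\perp W_0$ with $V'\perp(I+sDM)W_0$. Since $D$ is nondegenerate on $E$, this is a smooth family of manifolds near $x$. On it impose the $c$ equations
$$u^\top DM\tilde a_k=0\qquad(k\in\mathcal I,\ u\in V'\text{ vanishing on }S_k^-).\tag{C.7}$$
For $k\in\mathcal I$ we have $\tilde a_k\in W_{F_k}\subseteq W_0$. So at $s=0$ these are the equations (C.3) in the other basis.

By Lemma 5 and the implicit function theorem, a real solution near $x$ survives small changes of $M$ and $s$. Move $M$ to a matrix generic over $\mathbb Q(A)$, and then take $s\ne0$ small. The solution still satisfies (C.2). It satisfies (C.6) because $u^\top\tilde a_k=-su^\top DM\tilde a_k=0$.

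Prescribe a symmetric form $\Gamma$ on $W$ by
$$\Gamma(a,w)=s\,a^\top Mw\quad(a\in W_0),\qquad\Gamma(Dv,w)=-v^\top w\quad(v\in V').$$
The prescriptions are compatible because $DV'\cap W_0=0$ and $V'\perp(I+sDM)W_0$. On $W_0\oplus DV'$, the first diagonal block is $s$ times a nonsingular matrix. The second is definite by (C.2), and the cross block is $O(s)$. So this restriction is nondegenerate for small $s$, and $\Gamma$ can be completed to a nondegenerate form.

Let $C$ be the corresponding matrix $A\Phi A^\top$. Since $\Gamma(Cv,w)=v^\top w$, we have $(C+D)V'=0$. At $C$, the system (A.3) on $F$ is, up to scaling its equations, the system for the generic form $M|_W$. It is nonsingular by Lemma 4.

To obtain positivity, add $tR$ to $C$, where $R$ is positive semidefinite with kernel $V+V'$. By (C.2), $C$ is positive definite on $(V+V')/V$, and $C+D$ is positive definite on $(V+V')/V'$. So for large $t$, both $C+tR$ and $C+tR+D$ are positive semidefinite of rank $K$, with kernels $V$ and $V'$.

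The determinant of (A.3) on $F$ is rational in $t$ and nonzero at $t=0$. It is therefore nonzero for large $t$. Rename the two matrices $C$ and $C'=C+D$. Both come from proper parameters with the original pattern.

### C.3 Persistence

Let $\tilde C$ come from any parameter near that of $C'$, and let $\tilde V$ be its kernel. The ranks of $\tilde V$ cannot exceed the generic ranks, and they cannot drop nearby. So $\tilde V(F)$ and the spaces $\tilde V(F\cup S_k)$ have constant dimensions and vary smoothly.

We seek a diagonal $\tilde D$ on $F$, near $-D$, such that $\tilde C+\tilde D$ belongs to the model. Let $\hat V$ be the span of the eigenvectors for its $m$ eigenvalues near zero. This space depends smoothly on the matrix and contains $\tilde V(F)$.

Require the matrix to vanish on $\hat V/\tilde V(F)$, which gives $r(r+1)/2$ equations. Require also that $\hat V$ satisfy (C.6), which gives $c$ more. Since $\delta(F)=0$, these are $n$ equations in $n$ unknowns.

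Their linearization at $C$ is (A.3). This is immediate for the first group. For the second, a null vector $u\in V_k$ varies according to $C\dot u=-\Delta u$, and the requirement is $0=\tilde a_k^\top\dot u=-\Gamma(\Delta u,\tilde a_k)$.

The implicit function theorem now gives a solution $\tilde D\ne0$ for every nearby parameter. The matrix $\tilde C+\tilde D$ is positive semidefinite of rank $K$ and has the required pattern. For all sufficiently large $\Psi$,
$$\tilde C+\Psi=(\tilde C+\tilde D)+(\Psi-\tilde D)$$
gives two proper solutions with different unique variances. This proves Theorem 1(c). ∎

## D. Remaining Proofs

**Failure of G1.** If the generic $A$ has rank below $K$, take $w\ne0$ with $Aw=0$. Replacing $\Phi$ by $\Phi+tww^\top$ and rescaling the factors gives a curve of equivalent parameters. If the rank is $K$ and $\mu(S_k^c)<K-1$, then $\dim W_{S_k}\ge2$. We can move the direction of $a_k$ within $W_{S_k}$ and adjust $\Phi$.

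**Theorem 1(b).** If $\delta(F_k)<0$, then (A.3) has a nonzero solution. So the differential of $\theta\mapsto\Sigma$ has a nontrivial kernel at generic points. Its rank is locally constant there, and the constant rank theorem gives a curve of equivalent parameters.

**Corollary 1.** Condition N holds in both parts. In (i), sufficiency is immediate. For necessity, assume G1 and G2 and take a closure $F_k$ of least rank with $\delta=0$. Its rank is at least three. A set $H$ as in G3 would be such a closure of smaller rank, so G3 fails.

In (ii), (A.1) with $\alpha=1$ gives $\delta(F_k)\ge0$. Equality requires $r(F_k)=2$ and $c(F_k)=0$. Any single item of $F_k$ then serves as $H$.

**Theorem 2.** Almost everywhere, the group loadings on the matched items form an invertible matrix. Subtracting group columns then makes the general column vanish on those items, at the cost of correlating the general and group factors. Regressing the group factors on the general factor reverses this step. We thus have a $\Sigma$-preserving diffeomorphism between open subsets of full measure of the two parameter spaces, and the two models have the same $\mathcal V$.

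Under G1–G3, the proof of Theorem 1(a) determines $C$ among all points of $\mathcal V$. It also determines the group columns up to scale. The general column spans their $\Gamma$-orthogonal complement in $W$, and the unit variances fix all scales up to sign.

If G2 or G3 fails, the regression turns the competing solutions above into extended bifactor solutions with different $\Psi$. Condition G1 can fail only at a group factor, whose direction can then be moved.

**Theorem 3.** By Proposition 2 of Fang et al. (2021), two probit models agree exactly when their standardized thresholds and tetrachoric correlations agree. Divide row $j$ of $A$ by $(1+C_{jj})^{1/2}$. This maps the parameters $(A,\Phi)$ diffeomorphically onto those of the linear model with unit item variances, whose $\Sigma$ is the tetrachoric matrix. Identifiability in the linear model is invariant under rescaling items, so all conclusions transfer. Given $(A,\Phi)$, the thresholds determine $d$.

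**The example of Section 4.1.** Here $V$ has dimension two. A basis matrix of $V$ has rows $t_jb_i$ for $j$ in pair $i$, where $b_1,b_2,b_3\in\mathbb C^2$ are pairwise independent. The first group in (A.3) says that $(\Delta_{jj}t_j)_{j\in S_i}$ is a multiple $x_ia_i$ of $a_i$, for $i=1,2,3$. The second group becomes
$$\sum_{l=1}^3\det(b_i,b_l)\,\Gamma(a_i,a_l)\,x_l=0,\qquad i=1,2,3.$$
This system is skew-symmetric of odd order, so it has a nonzero solution. The argument for Theorem 1(b) applies.

## References

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp.* **5**, 111–150.

Bee, R. M., Koch, T. and Eid, M. (2023). A general theorem and proof for the identification of composed CFA models. *Psychometrika* **88**, 1334–1353.

Bekker, P. A. and ten Berge, J. M. F. (1997). Generic global identification in factor analysis. *Linear Algebra Appl.* **264**, 255–263.

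Bollen, K. A. (1989). *Structural Equations with Latent Variables*. Wiley.

Bollen, K. A. and Jöreskog, K. G. (1985). Uniqueness does not imply identification. *Sociol. Methods Res.* **14**, 155–163.

Bondy, J. A. (1972). Presentations of transversal matroids. *J. London Math. Soc.* **5**, 289–292.

Connelly, R. (2005). Generic global rigidity. *Discrete Comput. Geom.* **33**, 549–563.

Drton, M., Grosdos, A., Portakal, I. and Sturma, N. (2023). Algebraic sparse factor analysis. arXiv:2312.14762.

Edmonds, J. (1967). Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards* **71B**, 241–245.

Fang, G., Guo, J., Xu, X., Ying, Z. and Zhang, S. (2021). Identifiability of bifactor models. *Statist. Sinica* **31**, 2309–2330.

Gortler, S. J., Healy, A. D. and Thurston, D. P. (2010). Characterizing generic global rigidity. *Amer. J. Math.* **132**, 897–939.

Hosszejni, D. and Frühwirth-Schnatter, S. (2022). Cover it up! Bipartite graphs uncover identifiability in sparse factor analysis. arXiv:2211.00671.

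Howe, W. G. (1955). *Some Contributions to Factor Analysis*. Report ORNL-1919, Oak Ridge National Laboratory.

Jöreskog, K. G. (1969). A general approach to confirmatory maximum likelihood factor analysis. *Psychometrika* **34**, 183–202.

Mason, J. H. (1972). On a class of matroids arising from paths in graphs. *Proc. London Math. Soc.* **25**, 55–74.

Reilly, T. (1995). A necessary and sufficient condition for identification of confirmatory factor analysis models of factor complexity one. *Sociol. Methods Res.* **23**, 421–441.

Reilly, T. and O'Brien, R. M. (1996). Identification of confirmatory factor analysis models of arbitrary complexity: the side-by-side rule. *Sociol. Methods Res.* **24**, 473–491.

Shapiro, A. (1985). Identifiability of factor analysis: some results and open problems. *Linear Algebra Appl.* **70**, 1–7.

Sturma, N., Kranzlmüller, M., Portakal, I. and Drton, M. (2025). Matching criterion for identifiability in sparse factor analysis. arXiv:2502.02986.

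Wilson, E. B. and Worcester, J. (1939). The resolution of six tests into three general factors. *Proc. Natl. Acad. Sci. USA* **25**, 73–77.
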